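# Detecting Overlapping Communities without Pure Nodes at Every Sparsity Level: Identifiability and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping communities in a network are commonly described by the mixed-membership stochastic blockmodel. Huang & Fu (2019) showed that this model can be identified without pure nodes, provided that the memberships are sufficiently scattered and a graph moment is known exactly. We ask what can be identified from one observed graph with $n$ nodes and average degree of order $d$. We keep the minimum-volume criterion, but check each facet of a candidate simplex with a weighted count of stars, so that no node has to be located accurately. For a fixed number of communities, the resulting polynomial-time method attains the minimax error for the interaction matrix and the memberships, up to constant factors, for all $0<d\le n$. No parametric form is assumed for the memberships. For generic models with a fixed amount of scatter, the interaction matrix can be estimated consistently if and only if $d\ge n^{-o(1)}$, so the degree may even tend to zero. Its optimal error is $(\log\log n/\log n)^2$ at constant degree and $d^{-1/2}(\log n)^{-3/2}$ for $d\ge\log n$.

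## 1. Introduction

Large networks are usually sparse, and their nodes usually take part in several communities. Geometric methods handle the overlap by embedding the nodes in a simplex whose vertices are the communities. In a sparse network the embedding error can be as large as the simplex itself. We show that the simplex can still be found, and we determine how accurately.

### 1.1. The sparse MMSB

In the mixed-membership stochastic blockmodel (MMSB) of Airoldi et al. (2008), node $i$ has a membership vector $m_i$ in $\Delta=\{m\in\mathbb R^k: m\ge0,\ \mathbf 1^\top m=1\}$, where $k\ge 2$. Given the memberships, the undirected edges are independent, with

$$A_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\rho\, m_i^\top B m_j\qquad(i\ne j).\tag{1}$$

The interaction matrix $B\in[0,1]^{k\times k}$ is symmetric. The known number $\rho\in(0,1]$ fixes the scale of $B$, and $d=n\rho$ is the degree scale. When the memberships are random, they are drawn independently from an unknown distribution $\mu$ on $\Delta$, and we write $\Sigma=\mathrm E[m_im_i^\top]$.

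### 1.2. Geometric and moment methods

Most guarantees assume a pure node for each community. Spectral methods then reach error $d^{-1/2}$, up to logarithms, when the degree grows (Jin et al., 2017; Mao et al., 2021), and Jin & Ke (2017) give a lower bound of this order for the memberships. Noskov & Panov (2023) estimate $B$ faster from many pure nodes under additional conditions. Anandkumar et al. (2014) and Rubin-Delanchy et al. (2017) assume instead that $\mu$ is Dirichlet.

Huang & Fu (2019) need neither assumption. Their main theorem, which rests on Fu et al. (2015) and Lin et al. (2015), recovers sufficiently scattered memberships from an exact matrix of expected 2-star counts. An observed entry of that matrix is nonzero with probability at most $d^2/n$, so the construction needs $d\gtrsim\sqrt n$.

The strongest noise guarantee for the volume criterion that we know in the literature is due to Barbarino et al. (2025). It gives error $O(\sqrt\epsilon)$ when every data point moves by at most a small $\epsilon$. With the uniform embedding error $\epsilon\asymp\sqrt{\log n/d}$ of a graph, this is $(\log n/d)^{1/4}$ and requires $d\gg\log n$. The related topic-model analysis of Chen et al. (2021) likewise uses long documents.

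At bounded degree, Bickel et al. (2011) estimate non-overlapping blockmodels from subgraph counts. Abbe et al. (2023) use weighted stars and polynomial approximation to estimate low-rank graphons consistently in $L^2$ above the Kesten–Stigum threshold. Convergence in $L^2$ does not by itself locate the boundary of the support of $\mu$, which is what determines $B$.

### 1.3. This paper

We measure scatter by the fraction $\delta$ of nodes that must be deleted before the rest lose a fixed margin of scatter (Definition 1). Define

$$L(n,d)=\begin{cases}\dfrac{\log n}{\log(e\log n/d)},& d\le\log n,\\[2mm] (d\log^3n)^{1/4},& d\ge\log n,\end{cases}\qquad R=\min\Big\{1,\ \frac{\log^2(1/\delta)}{L(n,d)^2}\Big\}.\tag{2}$$

Theorem 1 extends the identifiability theorem of Huang & Fu from exact moments to one sparse graph. Theorems 2 and 3 then show, under the nondegeneracy conditions of Section 4, that **the minimax error is of order $R$ for $B$, and of order $\min\{1,R+d^{-1/2}\}$ for the memberships.** For fixed $\delta$ this gives:

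| Degree | Minimax error for $B$ |
|---|---|
| $d\le n^{-c}$, with $c>0$ fixed | $1$ |
| $d\asymp1$ | $(\log\log n/\log n)^2$ |
| $\log n\le d\le n$ | $d^{-1/2}(\log n)^{-3/2}$ |

The upper bound does not use pure nodes. The lower bound holds even if every community has a fraction $\delta$ of pure nodes.

Several ingredients are borrowed. Node splitting follows Anandkumar et al. and Huang & Fu. Path weights and condition (A3) are adapted from Bickel et al., and stars with spectral weights come from Abbe et al. Pairing a Chebyshev estimator with a moment-matching lower bound follows Wu & Yang (2019). That polynomials of degree $\ell$ resolve an endpoint to within $\ell^{-2}$ is familiar from polynomial optimization (de Klerk & Laurent, 2020). Brunel et al. (2021) estimate a convex support under Gaussian noise one direction at a time, using sample maxima.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi$ for a permutation matrix. The constants $c,C$ depend only on $k$ and the fixed parameters $\gamma,\sigma,K$ below, and $n$ is assumed to exceed such a constant. All proofs are in the supplementary material.

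## 2. A Higher-Order Graph Moment Construction

For simplicity let $n=3N$. Split the nodes into sets $\mathcal S_0,\mathcal S_1,\mathcal S_2$ of size $N$, where $\mathcal S_2$ is the group whose memberships $M_2=[m_i]_{i\in\mathcal S_2}$ are wanted. Put $D=N\rho$. Given weights $\phi_j\in\mathbb R^{k-1}$ for $j\in\mathcal S_0$, embed each node $i\notin\mathcal S_0$ as

$$z_i=\frac1D\sum_{j\in\mathcal S_0}A_{ij}\phi_j,\qquad y_i=\mathrm E z_i=\Xi m_i,\qquad \Xi=\frac1N\sum_{j\in\mathcal S_0}\phi_jm_j^\top B.\tag{3}$$

A tilde appends a last row of ones, so $\tilde y_i=\tilde\Xi m_i$ and $\tilde\Xi$ is $k\times k$. We also use centering constants $Q_{ij}$ for $i\in\mathcal S_2$, $j\in\mathcal S_0$. In Sections 2 and 3 the memberships, weights and centering constants are deterministic, and they satisfy the following for known $\Lambda,K\ge1$.

- **(W1)** $\|\phi_j\|\le\Lambda$ for all $j$, $\|\tilde\Xi\|\le K$, and $\|\tilde\Xi^{-1}\|\le K$.
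- **(W2)** $Q_{ij}\in[0,\rho]$ and $(P_{ij}-Q_{ij})^2\le\rho N^{-1/3}$.

Section 4 obtains both from the graph. If $\rho\le N^{-1/3}$, then $Q=0$ satisfies (W2). Set

$$d_e=D/\Lambda^2,\qquad L_e=L(N,d_e),\qquad \ell=\lfloor L_e/40\rfloor,\qquad F(t)=2+T_\ell(1-t),$$

where $T_\ell$ is the Chebyshev polynomial. The polynomial $F$ takes values in $[1,3]$ on $[0,1]$ and grows rapidly once $t<-\ell^{-2}$.

A vector $x=(u;s)\in\mathbb R^{k-1}\times\mathbb R$ describes a half-space, which contains $y_i$ exactly when $t_i=x^\top\tilde y_i\ge0$. We estimate $F(t_i)$ by

$$\widehat F_i(x)=\sum_{r=0}^{\ell}F^{(r)}(q_i)\sum_{I\subseteq\mathcal S_0,\ |I|=r}\ \prod_{j\in I}\xi_{ij},\tag{4}$$

where $\xi_{ij}=(A_{ij}-Q_{ij})u^\top\phi_j/D$ and $q_i=s+\sum_jQ_{ij}u^\top\phi_j/D$.

**Lemma 1.** *Assume (W1), (W2), $\ell\ge1$ and $\|x\|\le1/K$. Then*

$$|\mathrm E\widehat F_i(x)-F(t_i)|\le F(t_i)/4,\qquad \mathrm E\widehat F_i(x)^2\le N^{1/10}F(t_i)^2.$$

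We note three features of this construction.

- For $Q=0$, the inner sum in (4) is a weighted count of the $r$-stars centered at $i$. The number of leaves grows with the network.
- The inner sums are the coefficients of $\prod_j(1+\xi_{ij}\zeta)$, so they take $O(N\ell)$ operations to compute.
- A single $\widehat F_i$ is very noisy, but the noise averages out over $\sqrt N$ nodes.

## 3. Identifiability from Tested Half-Spaces

### 3.1. Geometric interpretation

A simplex in $\mathbb R^{k-1}$ can be written as $\{y:X\tilde y\ge0\}$, where $X$ is nonsingular and $\mathbf 1^\top X=e_k^\top$. Its volume is proportional to $1/|\det X|$. In these terms, the criterion of Huang & Fu is

$$\underset{X}{\text{maximize}}\ |\det X|\quad\text{subject to}\quad \mathbf 1^\top X=e_k^\top,\quad X\tilde y_i\ge0\ \ (i\in\mathcal S_2).\tag{5}$$

The points $y_i$ are unknown, but (5) only asks which half-spaces contain all of them. This can be tested. Let

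$$\mathcal X=\big\{x\in(K\ell^2)^{-1}\mathbb Z^k:\ 1/(4K)\le\|x\|\le1/K\big\}.$$

Draw $b=\lfloor\sqrt N\rfloor$ disjoint groups of $b$ nodes uniformly from $\mathcal S_2$, as in the median-of-means method. Call $x\in\mathcal X$ **accepted** if both of the following hold.

- **(a)** Fewer than $bN^{-1/10}/16$ groups have an average of $\widehat F_i(x)$ above $5$.
- **(b)** If $d_e\ge\log N$, then $x^\top\tilde z_i\ge-\tau$ for all $i\in\mathcal S_2$, where $\tau=6\sqrt{k\log N/d_e}$.

**Lemma 2.** *Assume (W1), (W2) and $\ell\ge1$. Let $0<\delta\le1/2$ and $\epsilon_0=100k\log^2(1/\delta)/\ell^2$. With probability at least $1-1/N$, the following holds for every $x\in\mathcal X$. If $t_i\ge0$ for all $i\in\mathcal S_2$, then $x$ is accepted. If $t_i\le-\epsilon_0$ for at least $\delta N$ nodes of $\mathcal S_2$, then $x$ is rejected.*

We therefore look for the smallest simplex whose facets are accepted:

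$$\begin{aligned}\underset{X}{\text{maximize}}\quad&|\det X|\\ \text{subject to}\quad&\mathbf 1^\top X=e_k^\top,\ \text{ each row of $X$ is a positive multiple of an accepted vector.}\end{aligned}\tag{6}$$

### 3.2. Identifiability

For $\gamma\ge0$ let

$$\mathcal D_\gamma=\big\{w\in\Delta:\ \|w-\mathbf 1/k\|\le(1+\gamma)/\sqrt{k(k-1)}\big\}.$$

Thus $\mathcal D_0$ is the ball inscribed in $\Delta$. A matrix $M$ with columns in $\Delta$ is *sufficiently scattered* if $\mathcal D_0\subseteq\mathrm{conv}(M)$ and the boundaries of these two sets meet only where $\mathcal D_0$ touches the boundary of $\Delta$. We use a quantitative form of this condition.

**Definition 1.** Let $\gamma,\delta>0$ and $\eta\ge0$. A distribution $\mu$ on $\Delta$ is **$(\gamma,\delta,\eta)$-scattered** if

$$\mu\{m:\ a^\top m\le a^\top w+\eta\|a\|\}\ge\delta\qquad\text{for all }a\in\mathbb R^k,\ w\in\mathcal D_\gamma.$$

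A matrix has this property if the empirical distribution of its columns does.

The margin $\gamma$ reparametrizes the purity level of Lin et al. (2015), also used by Barbarino et al. (2025). For $\eta=0$, the definition says that every point of $\mathcal D_\gamma$ has Tukey depth at least $\delta$. It covers the following cases.

- Every sufficiently scattered matrix with $N$ columns is $(\gamma,1/N,0)$-scattered for some $\gamma>0$. Indeed, each facet hyperplane of $\mathrm{conv}(M)$ either is a facet hyperplane of $\Delta$ or has positive distance from $\mathcal D_0$.
- Mass $\delta$ on each $e_a$ gives a $(\gamma,\delta,0)$-scattered distribution for every $\gamma$.
- For $k\ge3$, mass $\delta$ on each point $\frac34e_a+\frac14e_{a'}$, $a\ne a'$, gives a $(\frac14,\delta,0)$-scattered distribution. No pure node is needed.
- A slack $\eta>0$ admits distributions with no mass on the boundary of $\Delta$, such as the logistic normal.

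**Theorem 1.** *Assume (W1) and (W2), and let $M_2$ be $(\gamma,\delta,\eta)$-scattered with $\delta\le1/2$. Put*

$$\varepsilon=\eta+\log^2(1/\delta)/L_e^2.$$

*If $\varepsilon\le c$, then with probability at least $1-1/N$ Problem (6) has an optimal solution, and every optimal solution $X_\star$ satisfies*

$$\min_\Pi\|X_\star\tilde\Xi-\Pi\|\le C\varepsilon.$$

Problem (6) does not involve $\gamma$, $\delta$ or $\eta$. The geometric part of the proof is the following quantitative version of the Hadamard-inequality argument of Fu et al. (2015).

**Lemma 3.** *Let $\gamma>0$ and $0\le\theta\le c$. Suppose that $Z\in\mathbb R^{k\times k}$ satisfies $\mathbf 1^\top Z=\mathbf 1^\top$ and $|\det Z|\ge1-\theta$, and that every row $r$ of $Z$ satisfies $r^\top w\ge-\theta\|r\|$ for all $w\in\mathcal D_\gamma$. Then $\min_\Pi\|Z-\Pi\|\le C\theta$.*

Taking $\theta=0$ and $Z=X\tilde\Xi$, with $X$ optimal for (5), recovers the theorem of Huang & Fu.

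## 4. Algorithm

We now let the memberships be drawn from $\mu$, and compute everything from the graph. Fix $\gamma>0$ and $\sigma\in(0,1]$, and let $d_0=d_0(k,\sigma)$ be a sufficiently large constant. We assume:

- **(A1)** $\mu$ is $(\gamma,\delta,\eta)$-scattered.
- **(A2)** $\Sigma\succeq\sigma I$, and $\|Bv\|\ge\sigma\|v\|$ whenever $\mathbf 1^\top v=0$.
- **(A3)** If $d<d_0$, the smallest singular value of $\Gamma=[\mathbf 1,\ B\Sigma\mathbf 1,\ \dots,\ (B\Sigma)^{k-1}\mathbf 1]$ is at least $\sigma$.

Condition (A2) plays the role of the rank condition of Huang & Fu. Condition (A3) concerns only degrees below a constant, and $\Gamma$ is nonsingular for almost every $B$. It cannot simply be omitted, because the parameters of two symmetric communities cannot be estimated at small degree (Mossel et al., 2015).

**Weights for $d\ge d_0$.** In the subgraph on $\mathcal S_0$, delete all edges at nodes of degree above $20D$, and call the resulting adjacency matrix $A'$. Let $U$ hold the top $k-1$ left singular vectors of $A'J$, where $J=I-\mathbf 1\mathbf 1^\top/N$. Let $\phi_j$ be the projection of row $j$ of $\sqrt N\,U$ onto the ball of radius $\Lambda=\sqrt{2/\sigma}$.

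**Weights for $d<d_0$.** Take disjoint layers $\mathcal U_0,\dots,\mathcal U_{k-2}\subseteq\mathcal S_0$ of size $N'=\lfloor N/(k-1)\rfloor$. For $j\in\mathcal U_0$, let $f_{j,r}$ be $(\rho N')^{-r}$ times the number of paths $j,j_1,\dots,j_r$ with $j_a\in\mathcal U_a$. In particular $f_{j,0}=1$. With $\omega=\max\{1,(\rho N')^{-k}\}$, set

$$\phi_j=\frac N{N'}\big(\min\{f_{j,r},\ \omega\log^3N\}\big)_{r=0}^{k-2},\qquad\Lambda=2k^{3/2}\omega\log^3N,$$

and set $\phi_j=0$ outside $\mathcal U_0$. In both cases $K=K(k,\sigma)$ is the constant from Lemma 4 in the supplement.

**Interactions.** We have $m_i^\top Bm_{i'}=\tilde y_i^\top\Omega\,\tilde y_{i'}$ with $\Omega=\tilde\Xi^{-\top}B\,\tilde\Xi^{-1}$. Let $\widehat G$ be $N^{-1}\sum_{i\in\mathcal S_2}\tilde z_i\tilde z_i^\top$, with the terms $j=j'$ omitted from each block $z_iz_i^\top=D^{-2}\sum_{j,j'}A_{ij}A_{ij'}\phi_j\phi_{j'}^\top$. Define

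$$\widehat H=\frac1{\rho N^2}\sum_{i\ne i'\in\mathcal S_2}A_{ii'}\tilde z_i\tilde z_{i'}^\top,\qquad\widehat\Omega=\widehat G^{-1}\widehat H\widehat G^{-1},\tag{7}$$

with $\widehat\Omega=0$ if $\widehat G$ is singular.

**Centering.** If $\rho\le N^{-1/3}$, take $Q=0$. Otherwise repeat the above with $\mathcal S_1$ in place of $\mathcal S_0$. This gives $\widehat\Omega'$ and embeddings $z_i'$ for $i\in\mathcal S_0\cup\mathcal S_2$. Let $Q_{ij}$ be $\rho\,\tilde z_i'^\top\widehat\Omega'\tilde z_j'$, clipped to $[0,\rho]$.

> **Algorithm 1** (minimum-volume simplex with tested facets)
>
> **Input:** $A$, $k$, $\rho$, $\sigma$.
>
> 1. Compute the weights, the embeddings $z_i$, $\widehat\Omega$ and $Q$.
> 2. Test every $x\in\mathcal X$.
> 3. For each linearly independent $k$-tuple of accepted vectors $x_a$, solve $\sum_as_ax_a=e_k$. If all $s_a>0$, form the matrix with rows $s_ax_a^\top$. Let $X_\star$ be one of these with the largest absolute determinant.
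> 4. **Return** $\widehat B=X_\star^{-\top}\widehat\Omega X_\star^{-1}$ with entries clipped to $[0,1]$, and the projections $\widehat m_i$ of $X_\star\tilde z_i$ onto $\Delta$.
>
> If $\ell=0$ or step 3 finds no matrix, return $\widehat B=0$ and $\widehat m_i=\mathbf 1/k$.

Step 3 solves (6) globally. Since $|\mathcal X|\le N^k$, the number of arithmetic operations is polynomial in $n$ for fixed $k$. We measure the error by

$$\mathcal L_B=\min_\Pi\|\widehat B-\Pi B\Pi^\top\|_F,\qquad\mathcal L_M=\min_\Pi\frac1N\sum_{i\in\mathcal S_2}\|\widehat m_i-\Pi m_i\|.$$

**Theorem 2.** *Let $0<d\le n$ and $\log^2n/n\le\delta\le1/2$. Under (A1)–(A3), Algorithm 1 satisfies*

$$\mathrm E\mathcal L_B\le C(R+\eta),\qquad\mathrm E\mathcal L_M\le C\min\{1,\ R+\eta+d^{-1/2}\}.$$

**Theorem 3.** *There is $\sigma_0(k)>0$ such that the following holds for $\sigma\le\sigma_0(k)$, $0<d\le n$ and $\log^2n/n\le\delta\le1/(16k^2)$. Every estimator satisfies*

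$$\sup\mathrm E\mathcal L_B\ge cR,\qquad\sup\mathrm E\mathcal L_M\ge c\min\{1,\ R+d^{-1/2}\},$$

*where the suprema are over all $(B,\mu)$ satisfying (A1)–(A3) with $\eta=0$. This remains true if $\mu$ is required to put mass at least $\delta$ on every $e_a$.*

For fixed $\delta$, we have $R\to0$ exactly when $d\ge n^{-o(1)}$. This is therefore the threshold for uniformly consistent estimation of $B$. At constant degree, the threshold on the scatter is $\log(1/\delta)=o(\log n/\log\log n)$. For a fixed model, no quantitative assumption on the mass of $\mu$ is needed.

**Corollary 1.** *Let $\mu$ be any distribution on $\Delta$ with $\mathcal D_\gamma\subseteq\mathrm{conv}(\mathrm{supp}\,\mu)$ for some $\gamma>0$. For Lebesgue-almost every $B$, Algorithm 1 with a small enough $\sigma$ satisfies $\mathrm E\mathcal L_B\to0$ whenever $d\ge n^{-o(1)}$.*

## 5. Conclusion

We showed that the minimum-volume criterion identifies overlapping communities from a single graph, even when no individual membership can be estimated. Testing facets with star counts gives the optimal error at every degree, and pure nodes do not improve that error in the worst case. The results are theoretical. We have not optimized the constants or their dependence on $k$, and we make no claim about performance at practical network sizes. The smallest admissible $d_0$, which matters when $\Gamma$ is singular, remains open.

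---

# Supplementary Material

## A. Proof of Lemma 1

**Derivatives.** V. Markov's inequality gives

$$\max_{[-1,1]}|T_\ell^{(r)}|=T_\ell^{(r)}(1)=\prod_{j=0}^{r-1}\frac{\ell^2-j^2}{2j+1}\le\frac{\ell^{2r}}{r!}.$$

For $v\ge1$, the ratio $T_\ell^{(r)}(v)/T_\ell(v)$ is $r!$ times an elementary symmetric function of the positive numbers $1/(v-v_j)$, where the $v_j$ are the roots of $T_\ell$. The ratio is therefore nonincreasing in $v$. Since $F\ge1$ on $[-1,1]$, we obtain

$$|F^{(r)}(t)|\le F(t)\,\ell^{2r}/r!\qquad(|t|\le1).\tag{8}$$

This applies at $t_i$, because $\|\tilde y_i\|\le K$.

**A generating function.** Let $\alpha_j=\mathrm E\xi_{ij}$, so that $t_i=q_i+\sum_j\alpha_j$. For complex $\zeta$, put

$$g(\zeta)=\prod_j(1+\xi_{ij}\zeta)e^{-\alpha_j\zeta}=\sum_{r\ge0}g_r\zeta^r.$$

Let $\partial$ denote differentiation. Formula (4) is $\prod_j(1+\xi_{ij}\partial)F$ evaluated at $q_i$, and $e^{-\alpha\partial}F(t)=F(t-\alpha)$. Hence

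$$\widehat F_i=\sum_{r=0}^\ell g_rF^{(r)}(t_i),\qquad g_0=1.$$

The quantity $\mathrm E(A_{ij}-Q_{ij})^2$ is linear in $P_{ij}$ and convex in $Q_{ij}$. Checking the corners of $[0,\rho]^2$ shows that it is at most $\rho$. With (W1) and (W2) this gives

$$\sum_j\mathrm E\xi_{ij}^2\le1/d_e,\qquad\sum_j\alpha_j^2\le\beta:=N^{-1/3}/d_e.$$

Now $\mathrm E|1+\xi_{ij}\zeta|^2\le\exp(2\alpha_j\operatorname{Re}\zeta+|\zeta|^2\mathrm E\xi_{ij}^2)$. By independence, $\mathrm E|g(\zeta)|^2\le e^{|\zeta|^2/d_e}$. In the same way, $|\mathrm Eg(\zeta)|^2\le e^{\beta|\zeta|^2}$. Parseval's identity on the circles $|\zeta|^2=rd_e$ and $|\zeta|^2=r/\beta$, together with $r^r\ge r!$, yields

$$\mathrm Eg_r^2\le(e/d_e)^r/r!,\qquad(\mathrm Eg_r)^2\le(e\beta)^r/r!.$$

**Bias.** By (8), the relative bias is at most $\exp(\sqrt{e\beta\ell^4})-1$. The condition $\ell\ge1$ forces $d_e\ge N^{-1/40}$. Also $\ell^4\le\max\{d_e,\log N\}\log^3N$. Thus $\beta\ell^4\le N^{-1/3+1/40}\log^4N$, and the relative bias is below $1/4$ for large $N$.

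**Second moment.** Let $v=(e\ell^4/d_e)^{1/3}$ and $S=\sum_{r\le\ell}v^r/r!$. By (8) and Minkowski's inequality,

$$(\mathrm E\widehat F_i^2)^{1/2}\le F(t_i)\sum_{r\le\ell}(v^r/r!)^{3/2}\le F(t_i)S^{3/2}.$$

It remains to show $S\le N^{1/30}$. If $d_e\ge\log N$, then $\log S\le v\le(e/40^4)^{1/3}\log N\le(\log N)/30$. Otherwise let $\lambda=e\log N/d_e\ge e$. Then $\ell\le\log N/(40\log\lambda)$ and $v\le\ell\lambda^{1/3}$, so

$$S\le\lambda^{\ell/3}e^\ell\le\lambda^{4\ell/3}\le N^{1/30}.\qquad\blacksquare$$

## B. Proof of Lemma 2

Each coordinate of $z_i-y_i$ is a sum of independent centered terms bounded by $1/d_e$, with total variance at most $1/d_e$. If $d_e\ge\log N$, Bernstein's inequality gives

$$\Pr(\|z_i-y_i\|>\tau)\le2kN^{-6}.\tag{9}$$

In that case we discard the event that $\|z_i-y_i\|>\tau$ for some $i\in\mathcal S_2$. Since $|\mathcal X|\le(2\ell^2+1)^k\le N^k$, it suffices to bound the remaining error probability for each $x$ by $\exp(-N^c)$. Given the groups, their averages are independent.

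**Suppose all $t_i\ge0$.** Then (b) holds. By Lemma 1, a group average has mean at most $15/4$ and variance at most $9N^{1/10}/b$. By Chebyshev's inequality, it exceeds $5$ with probability at most $9N^{1/10}/b\le N^{-1/10}/32$. By Hoeffding's inequality, (a) fails with probability at most $\exp(-cbN^{-1/5})$.

**Suppose $t_i\le-\epsilon_0$ for at least $\delta N$ nodes.** Since $|t_i|\le1$, we have $\epsilon_0\le1$.

First let $\delta<N^{-1/8}$. Then $\epsilon_0\ge2500k\log^2N/L_e^2$. As $\epsilon_0\le1$, this forces $d_e\ge\log N$, and so $\epsilon_0\ge2500k\sqrt{\log N/d_e}>2\tau$. Hence (b) fails.

Now let $\delta\ge N^{-1/8}$. Each of these nodes has

$$F(t_i)\ge\tfrac12(1+\sqrt{\epsilon_0})^\ell\ge\tfrac12e^{\ell\sqrt{\epsilon_0}/2}\ge\tfrac12\delta^{-7}\ge32/\delta.$$

By Hoeffding's inequality for sampling without replacement, every group contains at least $\delta b/2$ of them, except with probability $be^{-b\delta^2/2}$. In every group, the average $\bar F$ of the $F(t_i)$ is then at least $16$.

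Let $S$ be the group average of the $\widehat F_i$. Lemma 1 and Minkowski's inequality give $\mathrm ES\ge3\bar F/4\ge12$ and $\mathrm ES^2\le N^{1/10}\bar F^2$. Since $\mathrm ES/2\le\mathrm E[S\,1\{S\ge\mathrm ES/2\}]$, Cauchy–Schwarz gives

$$\Pr(S>5)\ge\frac{(\mathrm ES)^2}{4\,\mathrm ES^2}\ge\frac{N^{-1/10}}8.$$

By Hoeffding's inequality, (a) holds with probability at most $\exp(-cbN^{-1/5})$. $\blacksquare$

## C. Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Suppose $x^\top w\ge0$ on $\mathcal D_\gamma$. Write $\mathcal D_\gamma=\mathcal B\cap\mathbb R^k_+$, where $\mathcal B$ is the ball with center $\mathbf 1/k$ and radius $(1+\gamma)/\sqrt{k(k-1)}$ in the hyperplane $\mathbf 1^\top w=1$. Slater's condition holds at $\mathbf 1/k$. Lagrange duality therefore gives $x=\lambda+v$, with $\lambda\ge0$ and $v^\top w\ge0$ on $\mathcal B$. With $\alpha=\mathbf 1^\top v$, the last condition reads

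$$\frac\alpha k\ge\frac{1+\gamma}{\sqrt{k(k-1)}}\Big\|v-\frac\alpha k\mathbf 1\Big\|.$$

Hence $\|v\|\le\kappa\alpha$, where $\kappa^2=\frac1k+\frac{k-1}{k(1+\gamma)^2}<1$. In particular $\|x\|\le\mathbf 1^\top x$.

Suppose also that $\mathbf 1^\top x=1$, and let $\lambda_a$ be the largest entry of $\lambda$. Then $\|\lambda\|\le\sqrt{\lambda_a(1-\alpha)}\le(\lambda_a+1-\alpha)/2$, so

$$1-\|x\|\ge(1-\kappa)\alpha+\tfrac12(1-\alpha-\lambda_a)\ge\tfrac12(1-\kappa)(1-\lambda_a).$$

Also $\|x-e_a\|\le\|\lambda-e_a\|_1+\alpha=2(1-\lambda_a)$. Thus

$$\min_a\|x-e_a\|\le\frac4{1-\kappa}(1-\|x\|).\tag{10}$$

Let $r_a$ be the rows of $Z$, and let $Z'$ have rows $r_a'=r_a+\theta\|r_a\|\mathbf 1$. These are nonnegative on $\mathcal D_\gamma$. Put $s_a=\mathbf 1^\top r_a'$ and $S=\sum_a\|r_a\|$. Then

$$(1-\theta\sqrt k)S\le\sum_a\|r_a'\|\le\sum_as_a=k+k\theta S.$$

So $S\le2k$ when $\theta\le1/(4k)$. It follows that $\|Z'-Z\|\le C\theta$ and $|\det Z'|\ge1-C\theta$. In particular every $s_a>0$. The AM–GM inequality gives $\prod_as_a\le1+C\theta$.

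Write $Z'=\mathrm{Diag}(s)\bar Z$. Then $|\det\bar Z|\ge1-C\theta$, and the rows of $\bar Z$ have norm at most $1$. By Hadamard's inequality, each has norm at least $1-C\theta$. By (10), each is within $C\theta$ of a coordinate vector. These coordinate vectors are distinct because $|\det\bar Z|$ is close to $1$. So $\bar Z=\Pi+O(\theta)$. Finally, $s^\top\bar Z=\mathbf 1^\top Z'=\mathbf 1^\top+O(\theta)$ gives $s=\mathbf 1+O(\theta)$. $\blacksquare$

**Proof of Theorem 1.** Since $\varepsilon\le c$, the degree $\ell$ is large, and $\ell^{-2}\le\epsilon_0\le C\varepsilon$. We work on the event of Lemma 2.

Let $x_a^\natural$ be the rows of $\tilde\Xi^{-1}$. They have norms in $[1/K,K]$, they sum to $e_k$, and they are nonnegative on every $\tilde y_i$. Let $x_a$ be a nearest point of $(K\ell^2)^{-1}\mathbb Z^k$ to

$$\frac{x_a^\natural}{2K\|x_a^\natural\|}+\frac{\sqrt k}{\ell^2}e_k.$$

Rounding changes the inner product with $\tilde y_i$ by at most $\sqrt k/(2\ell^2)$. So $x_a\in\mathcal X$ is nonnegative on every $\tilde y_i$ and is accepted. The system $\sum_as_ax_a=e_k$ is an $O(\ell^{-2})$ perturbation of a system with bounded inverse, so $s_a=2K\|x_a^\natural\|+O(\ell^{-2})>0$. Thus (6) has a feasible point $\tilde\Xi^{-1}+O(\ell^{-2})$.

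There are finitely many nonsingular feasible points, so an optimum $X_\star$ exists. The matrix $Z=X_\star\tilde\Xi$ satisfies $|\det Z|\ge1-C\varepsilon$ and $\mathbf 1^\top Z=e_k^\top\tilde\Xi=\mathbf 1^\top$.

Each row of $Z$ is a positive multiple of $a=\tilde\Xi^\top x$ for an accepted $x$. Here $t_i=a^\top m_i$ and $1/(4K^2)\le\|a\|\le1$. If $a^\top w\le-\epsilon_0-\eta$ for some $w\in\mathcal D_\gamma$, then Definition 1 gives at least $\delta N$ nodes with $t_i\le-\epsilon_0$, and $x$ would be rejected. Hence $a^\top w\ge-C\varepsilon\|a\|$ on $\mathcal D_\gamma$. Lemma 3 with $\theta=C\varepsilon$ completes the proof. $\blacksquare$

## D. Proofs of Theorem 2 and Corollary 1

Let $M_a=[m_i]_{i\in\mathcal S_a}$ and $\Sigma_a=M_aM_a^\top/N$. By Hoeffding's inequality, $\Sigma_a\succeq(\sigma/2)I$ for $a=0,1,2$, except with probability $Ce^{-cN}$.

**Lemma 4.** *There are $d_0$ and $K$, depending only on $k$ and $\sigma$, such that under (A2) and (A3) condition (W1) fails with probability at most $C/N$ if $d\ge d_0$, and at most $C/\log^3N$ if $n^{-1/(20k)}\le d<d_0$.*

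*Proof.* The bound $\|\phi_j\|\le\Lambda$ holds by construction.

**Case $d\ge d_0$.** Condition on $M_0$ with $\Sigma_0\succeq(\sigma/2)I$. If $s=\lceil N/D\rceil$ nodes have degree above $20D$, they meet at least $10Ds$ edges. For a fixed set of $s$ nodes, the expected number of such edges is at most $Ds$. By Chernoff's bound and a union bound, such a set exists with probability at most $2^N(e/10)^{10N}$. So we may assume that at most $N/D$ nodes are trimmed.

We use Theorem 2.1 of Le et al. (2017). For a graph on $N$ nodes with independent edges and $\bar d=N\max P_{ij}$, it states the following with probability at least $1-1/N$. If the weights of the edges at any $10N/\bar d$ or fewer nodes are reduced, and the resulting graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-\mathrm EA\|\le C(\sqrt{\bar d}+\sqrt{d'})$. Here $\bar d\le D$ and $d'\le20D$. The matrix $P_0=\rho M_0^\top BM_0$ has diagonal entries at most $1$, so $\|A'-P_0\|\le C\sqrt D$.

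The columns of $M_0J$ lie in $\mathbf 1^\perp$. The matrix $M_0JM_0^\top/N$ is $\Sigma_0$ minus a rank-one matrix, so by interlacing it has $k-1$ eigenvalues at least $\sigma/2$. By (A2), $P_0J$ has rank $k-1$, range $M_0^\top B\,\mathbf 1^\perp$, and nonzero singular values at least $D\sigma^2/2$. Wedin's perturbation theorem gives an orthonormal basis $U_0$ of this range with $\|U-U_0\|_F\le C/\sqrt D$.

The range of $U_0$ lies in that of $M_0^\top$. So row $j$ of $U_0$ has squared norm at most $m_j^\top(M_0M_0^\top)^{-1}m_j\le\Lambda^2/N$. Projecting the rows of $\sqrt NU$ onto the ball therefore cannot increase their distances to the rows of $\sqrt NU_0$. Consequently

$$\|\Xi-\Xi_0\|\le C/\sqrt D,\qquad\Xi_0=U_0^\top M_0^\top B/\sqrt N.$$

We have $\|\Xi_0\|\le k$. For $v\perp\mathbf 1$,

$$\|\Xi_0v\|=\|M_0^\top Bv\|/\sqrt N\ge\sigma\sqrt{\sigma/2}\,\|v\|.$$

For large $d_0$, the same two bounds hold for $\Xi$ up to a factor of $2$. Appending the row $\mathbf 1^\top$ controls the remaining direction, which gives (W1).

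**Case $d<d_0$.** Let $W_r=N'^{-1}\sum_{j\in\mathcal U_0}f_{j,r}Bm_j$. Since $\mathrm Em_i=\Sigma\mathbf 1$, we have $\mathrm E[f_{j,r}\mid m_j]=m_j^\top(B\Sigma)^r\mathbf 1$. Hence $\mathrm EW_r=(B\Sigma)^{r+1}\mathbf 1$.

Each coordinate of $N'^{\,r+1}\rho^rW_r$ is a sum, over the possible paths, of variables in $[0,1]$ that vanish unless the path is present. Vertex-disjoint paths give independent variables. At most $N'^{\,2r+2-v}$ pairs of paths agree in exactly a given set of $v\ge1$ layers. Such a pair shares at most $v-1$ edges, so both paths are present with probability at most $\rho^{2r-v+1}$. Summing over the sets of layers, each coordinate of $W_r$ has variance at most $2^k\omega/N'$.

The same count with the first node fixed gives $\mathrm Ef_{j,r}^2\le2^k\omega$. Truncation therefore changes $f_{j,r}$ by at most $2^k/\log^3N$ in expectation.

Since $\omega\le Cn^{1/20}$, the expected distance between $\tilde\Xi$ and a fixed row permutation of $\Gamma^\top$ is at most $C/\log^3N$. The entries of $\Gamma$ lie in $[0,1]$. Markov's inequality and (A3) give (W1). $\blacksquare$

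**Lemma 5.** *Condition on memberships and weights that satisfy (W1) and $\Sigma_2\succeq(\sigma/2)I$. Then*

$$\mathrm E\min\{1,\|\widehat\Omega-\Omega\|^2\}\le C\chi^2,\qquad\chi^2:=\frac{\Lambda^4}{N^2}+\frac{d_e^{-1}+d_e^{-3}}N.$$

*Proof.* Let $G=\tilde\Xi\Sigma_2\tilde\Xi^\top$ and $H=\tilde\Xi\Sigma_2B\Sigma_2\tilde\Xi^\top$. Then $\Omega=G^{-1}HG^{-1}$, and $G^{-1}$ and $H$ are bounded. It suffices to bound the mean squared errors of $\widehat G$ and $\widehat H$ by $C\chi^2$. We use $\mathrm E\|z_i-y_i\|^2\le1/d_e$ throughout.

The summands of $\widehat G$ are independent. The bias of summand $i$ is $-D^{-2}\sum_jP_{ij}^2\phi_j\phi_j^\top$, which has norm at most $\Lambda^2/N$. Expand its upper-left block in the centered variables $A_{ij}-P_{ij}$. The linear part is

$$D^{-1}\sum_j(A_{ij}-P_{ij})\,\phi_j\,(y_i-P_{ij}\phi_j/D)^\top$$

plus its transpose, with second moment at most $C(1+d_e^{-1})/d_e$. The quadratic part has second moment at most $2/d_e^2$. The other entries are $z_i$ and $1$. Averaging over $i$ gives the bound for $\widehat G$.

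The edges inside $\mathcal S_2$ are independent of the $z_i$. The expected conditional variance of $\widehat H$, given the $z_i$, is at most $2(K^2+d_e^{-1})^2/(ND)$, and $D\ge d_e$. The conditional mean is

$$N^{-2}\sum_{i\ne i'}(m_i^\top Bm_{i'})\,\tilde z_i\tilde z_{i'}^\top.$$

Expand it in the independent centered vectors $z_i-y_i$. The constant part is $H+O(1/N)$. The linear and quadratic parts have second moments at most $C/(Nd_e)$ and $C/(Nd_e)^2$. $\blacksquare$

**Proof of Theorem 2.** Both losses are bounded. If $d<n^{-1/(20k)}$, then $R\ge c$ and there is nothing to prove. We assume the opposite.

*Comparison of parameters.* If $d\ge d_0$, then $\Lambda$ is constant and $d_e\asymp d$. Hence $L_e\ge cL(n,d)$ and $\chi\le C/\sqrt{Nd}$, while $R\ge c/(\sqrt d\log^2n)$.

If $d<d_0$, then $\Lambda\le N^{1/10}$ and

$$d_0\ge d_e\ge c\min\{1,d\}^{2k+1}/\log^6N\ge N^{-1/7}.$$

Hence $\log(e\log N/d_e)\le C\log(e\log n/d)$, which again gives $L_e\ge cL(n,d)$. Also $\chi\le CN^{-2/7}$, while $R\ge c/\log^2n$.

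In both cases $\chi$, $1/N$ and the failure probability in Lemma 4 are at most $CR$.

*Centering.* Condition (W2) is immediate if $\rho\le N^{-1/3}$. Otherwise $D>N^{2/3}$, so $d\ge d_0$ and $\chi^2\le CN^{-5/3}$. Apply Lemmas 4 and 5, Markov's inequality and (9), with $\mathcal S_1$ in place of $\mathcal S_0$. Except with probability $C/N$, this gives

$$\|\widehat\Omega'-\Omega'\|\le N^{-1/4},\qquad\max_{i\in\mathcal S_0\cup\mathcal S_2}\|z_i'-y_i'\|\le N^{-1/4}.$$

Since $P_{ij}=\rho\,\tilde y_i'^\top\Omega'\tilde y_j'$, we get $|Q_{ij}-P_{ij}|\le C\rho N^{-1/4}$, which implies (W2).

*Scatter of the sample.* Let $\mu_N$ be the empirical distribution of $M_2$. Vapnik's relative deviation inequality (Anthony & Shawe-Taylor, 1993), applied to the closed half-spaces $\mathcal H\subset\mathbb R^k$, states that

$$\Pr\big(\exists\mathcal H:\ \mu(\mathcal H)-\mu_N(\mathcal H)>t\sqrt{\mu(\mathcal H)}\big)\le4(2N+1)^{k+1}e^{-Nt^2/4}.$$

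Take $t=\sqrt\delta/2$. Since $\delta\ge\log^2n/n$, the matrix $M_2$ is $(\gamma,\delta/2,\eta)$-scattered except with probability $1/N$.

*Conclusion.* Neither the weights nor $Q$ use an edge between $\mathcal S_0$ and $\mathcal S_2$. We may therefore condition on them and on the memberships, and apply Theorem 1. Unless $R+\eta\ge c$, when the claim is trivial, we obtain

$$Z:=X_\star\tilde\Xi=\Pi+O(R+\eta)$$

outside an event of probability $CR$. Now $X_\star^{-\top}\Omega X_\star^{-1}=Z^{-\top}BZ^{-1}$ and $X_\star\tilde y_i=Zm_i$. Clipping and projection do not increase the errors. So, outside that event,

$$\mathcal L_B\le C\big(R+\eta+\min\{1,\|\widehat\Omega-\Omega\|\}\big),\qquad\mathcal L_M\le C\Big(R+\eta+\frac1N\sum_{i\in\mathcal S_2}\|z_i-y_i\|\Big).$$

Lemma 5 bounds the first expectation. For $d\ge d_0$, the second follows from $\mathrm E\|z_i-y_i\|\le d_e^{-1/2}\le Cd^{-1/2}$. For $d<d_0$, the claimed bound on $\mathcal L_M$ is trivial. $\blacksquare$

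**Proof of Corollary 1.** The support of $\mu$ spans $\mathbb R^k$, so $\Sigma$ is nonsingular. We have

$$\Sigma^{1/2}(B\Sigma)^r\mathbf 1=(\Sigma^{1/2}B\Sigma^{1/2})^r\,\Sigma^{1/2}\mathbf 1,$$

and every nonzero vector is cyclic for some symmetric matrix. Thus $\det\Gamma$ is a nonzero polynomial in $B$, and $\Gamma$ is nonsingular for almost every $B$. If $\mathbf 1^\top v=0$ and $Bv=0$, then $v^\top\Gamma=0$. So, for such $B$, conditions (A2) and (A3) hold with a small enough $\sigma$.

Given $\eta>0$, cover the support by finitely many balls of radius $\eta/2$ centered in it. Each has mass at least some $\delta>0$. For $a\in\mathbb R^k$ and $w\in\mathcal D_\gamma$, some point $m$ of the support has $a^\top m\le a^\top w$. A ball containing $m$ lies in the half-space of Definition 1, so (A1) holds. Theorem 2 gives $\limsup\mathrm E\mathcal L_B\le C\eta$. The algorithm does not depend on $\eta$, so we may let $\eta\to0$. $\blacksquare$

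## E. Proof of Theorem 3

Let $h_0=h_0(k)\le1/8$ be small. Define

$$\lambda=\frac{e\log n}{\min\{d,\log n\}},\qquad p=\Big\lceil\frac{7\log n}{\log\lambda}\Big\rceil,$$

$$h=h_0\min\Big\{1,\sqrt{\frac{\log n}d}\Big\},\qquad\epsilon=h\min\Big\{\frac14,\frac{\log^2(1/\delta)}{36p^2}\Big\}.$$

If $d\le\log n$, then $h=h_0$ and $p\le8\max\{1,L(n,d)\}$. If $d\ge\log n$, then $\log(1/\delta)\le p\le8\log n$. In both cases $\epsilon\ge cR$. We write $[x]$ for the point mass at $x$.

**Matching moments.** Let $t_0<\dots<t_p$ be the extreme points of the degree-$p$ Chebyshev polynomial of the interval $[\epsilon,h]$. Lagrange interpolation gives numbers $c_j$, of alternating sign, such that $f(0)=\sum_jc_jf(t_j)$ for every polynomial $f$ of degree at most $p$. Taking $f=1$ gives $\sum_jc_j=1$. Taking $f$ to be the Chebyshev polynomial, and writing $u=\sqrt{\epsilon/h}\le1/2$, gives

$$W:=\sum_j|c_j|=T_p\Big(\frac{1+u^2}{1-u^2}\Big)\le\Big(\frac{1+u}{1-u}\Big)^p\le e^{3pu}\le\delta^{-1/2}.$$

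With $c_j^\pm$ the positive and negative parts, put

$$\nu_0=\tfrac12[\epsilon]+\frac1{W+1}\sum_jc_j^+[t_j],\qquad\nu_1=\tfrac12[\epsilon]+\frac1{W+1}\Big([0]+\sum_jc_j^-[t_j]\Big).$$

These are probability measures on $[0,h]$ with the same first $p$ moments. The first is supported in $[\epsilon,h]$. The second has mass at least $\sqrt\delta/2$ at $0$.

**Two models.** Let $m(t)=(1-t)e_1+te_2$ and $\zeta=\frac18\min\{1,d^{-1/2}\}$. Let $\bar\nu_s$ be the image of $\nu_s$ under $t\mapsto m(t)$. Set

$$B=\tfrac14\mathbf 1\mathbf 1^\top+\tfrac1{4k}\mathrm{Diag}(1,\dots,k),$$

$$\mu_s=\frac{1-2h_0}k\Big(\bar\nu_s+\sum_{a\ge2}[e_a]\Big)+h_0[m(\tfrac12)]+h_0[m(\tfrac12-\zeta)].$$

Let $V$ be the matrix with columns $m(\epsilon),e_2,\dots,e_k$. Then $\mu_0$ is supported in $V\Delta$.

Model 1 is $(B,\mu_1)$. Model 0 has interaction matrix $V^\top BV$ and memberships $V^{-1}m$ with $m\sim\mu_0$. It generates the same random graph as $(B,\mu_0)$.

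In both models every $e_a$ has mass at least $\sqrt\delta/(4k)\ge\delta$. So (A1) holds with $\eta=0$ for every $\gamma$.

In both models the interaction matrix is within $O(h_0)$ of $B$, and the second moment is within $O(h_0)$ of $I/k$. The matrix $B$ is positive definite. By induction on $r$, the vectors $B^r\mathbf 1$ with $r<k$ span the same space as the Vandermonde vectors $\mathrm{Diag}(1,\dots,k)^r\mathbf 1$, namely $\mathbb R^k$. For small $h_0$, both models therefore satisfy (A2) and (A3) with some $\sigma_0(k)>0$.

**The two graph distributions are close.** Fix a node and the memberships of all the others. If its membership is $m(t)$, its edges $A_j$ have probabilities $\pi_j+tb_j\in[\rho/4,\rho/2]$, where $|b_j|\le\rho/4$. The likelihood ratio with respect to $t=0$ is

$$\prod_j\Big(1+t\,\frac{b_j(A_j-\pi_j)}{\pi_j(1-\pi_j)}\Big)=\sum_rt^r\Psi_r.$$

Under $t=0$ the $\Psi_r$ are orthogonal. Since $\sum_jb_j^2/(\pi_j(1-\pi_j))\le d$, they satisfy $\mathrm E\Psi_r^2\le d^r/r!$.

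Mix over $t\sim\nu_0$ and over $t\sim\nu_1$. The terms with $r\le p$ agree, so the total variation distance between the two mixtures is at most

$$\frac12\Big(\sum_{r>p}\frac{(h^2d)^r}{r!}\Big)^{1/2}\le\frac12\big(\lambda^{-p}e^{\lambda h^2d}\big)^{1/2}\le\frac12n^{(e-7)/2}\le\frac1{2n^2}.$$

Now change the membership distribution from $\mu_0$ to $\mu_1$ one node at a time. This shows that the two graph distributions are within $1/(2n)$ in total variation. The same holds if one node is held at $m(1/2)$ in both.

**The interaction matrix.** The trace is invariant under relabeling, and

$$\operatorname{tr}B-\operatorname{tr}(V^\top BV)=\frac{2\epsilon-3\epsilon^2}{4k}\ge\frac\epsilon{4k}.$$

Le Cam's two-point inequality gives $\mathrm E\mathcal L_B\ge c\epsilon\ge cR$ in one of the two models.

**The memberships.** We have

$$\mathcal L_M\ge\frac1N\sum_{i\in\mathcal S_2}\big|\,\|\widehat m_i\|_\infty-\|m_i\|_\infty\big|.$$

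Fix $i$. With probability $h_0$, its membership is $m(1/2)$ in model 1. With the same probability, it is $V^{-1}m(1/2)$ in model 0. The largest entries of these vectors are $1/2$ and $1/(2-2\epsilon)$, and the two conditional graph distributions are within $1/(2n)$. So the expectations of the $i$th term under the two models sum to at least $c\epsilon$. Averaging over $i$ gives $\mathrm E\mathcal L_M\ge cR$ in one of them.

Finally, in model 1 node $i$ equals each of $m(1/2)$ and $m(1/2-\zeta)$ with probability $h_0$. The same likelihood expansion, now about $t=1/2$, bounds the $\chi^2$-divergence between the two conditional graph distributions by $e^{\zeta^2d}-1\le1$. Their total variation distance is thus at most $1/2$, while the largest entries differ by $\zeta$. Hence $\mathrm E\mathcal L_M\ge c\min\{1,d^{-1/2}\}$ in model 1. Combining the two bounds proves the theorem. $\blacksquare$
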